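# Superpolynomial Error Bound Constants for Neural Collapse under the Cross-Entropy Loss with Many Classes and Near-Critical Regularization

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries and Main Results

Consider $K$ classes with $n$ samples each, and put $N=nK$. Write $H_i=[h_{1,i},\dots,h_{K,i}]\in\mathbb R^{d\times K}$ and $H=[H_1,\dots,H_n]$ for the unconstrained features. We study

$$
\min_{W\in\mathbb R^{d\times K},\,H\in\mathbb R^{d\times N}}F(W,H):=\frac1N\sum_{k=1}^K\sum_{i=1}^n\mathcal L(W^Th_{k,i},k)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2, \tag{1}
$$

where $\lambda_W,\lambda_H>0$. The loss is either the cross-entropy (CE) loss $\mathcal L(z,k)=\log\sum_l e^{z_l}-z_k$ or the mean squared error (MSE) loss $\frac12\sum_l(z_l-\delta_{kl})^2$. Let $\mathcal X_F$ be the optimal set, and put

$$
\lambda:=K\sqrt{n\lambda_W\lambda_H},\quad c:=1-\lambda,\quad \lambda_{\min}:=\min\{\lambda_W,\lambda_H\},\quad\lambda_{\max}:=\max\{\lambda_W,\lambda_H\}.
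$$

We assume $c>0$, that is, the regularization is below the critical value $\lambda_W\lambda_H=1/(nK^2)$.

**Definition 1** (Error bound constant). *Let $\kappa^*$ be the infimum of all $\kappa$ such that $\operatorname{dist}(x,\mathcal X_F)\le\kappa\|\nabla F(x)\|$ on some neighborhood of $\mathcal X_F$. If there is no such $\kappa$, set $\kappa^*=\infty$.*

A finite $\kappa^*$ yields local linear convergence of gradient descent [8]. The manuscript [1] proves $\kappa^*<\infty$ for the MSE loss with $d\ge K$ and every $c>0$; see also [10], and [4] for deep linear networks. Its constants are polynomially bounded in the parameters and their reciprocals, including $1/c$. Its last section sets up the CE problem but contains no proof for it.

We ask whether such bounds survive when both the dimension requirement and the MSE loss are dropped. They do not, although dropping the dimension requirement alone is harmless.

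- **Lower bound (Theorem 1).** For the CE loss, fixed $d\ge2$, $0<c\le c_0(d)$ and $K\ge K_0(d)$, there is $\gamma=\gamma(d)>0$ with
$$\lambda_{\max}\kappa^*\ge (K/c)^{\gamma K^{1/(d-1)}}.$$
The obstruction is present at every optimal solution, and it gives a local iteration lower bound for gradient descent (Corollary 1).
- **Sharpness in the plane (Theorem 2).** For $d=2$, small $c$ and large $K$, the optimal solutions are exactly the regular $K$-gons of one radius, and the error bound holds. Up to polynomial factors, $\kappa^*$ equals $\lfloor K/2\rfloor!\,(2/u)^{\lfloor K/2\rfloor}$, where $u=2c+O(c^3)$.
- **Contrast with MSE (Proposition 3).** For the MSE loss, $\lambda_{\min}\kappa^*\le1/c$ for all $d\le K$ and all $c\in(0,1)$.

The window $c\le c_0(d)$ does not depend on $K$ or $n$. We do not optimize it, and we make no claim for the CE loss outside it. For $d\ge3$ we prove no upper bound on $\kappa^*$ under the CE loss.

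Earlier work on the CE loss describes the solutions. They form a simplex when $d>K$ [12]. For many classes, [2, 6, 7, 11] study models with spherical constraints. Closest to us, Wang and Isola [11] and Lu and Steinerberger [7] show that the uniform measure is optimal in the many-class limit when classifiers and features are tied and constrained to a sphere. Lu and Steinerberger also observe that finite configurations approach its energy very fast, and our choice of competitors follows this idea. In Problem (1), both the sphere and the tie have to be derived, with a stability estimate uniform in $K$ (Proposition 1). That estimate lets us find a tiny but *nonzero* Hessian eigenvalue without knowing the optimal set.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. A *$t$-design* is a list of points of $\mathbb S^{d-1}$ whose average agrees with $\sigma$ on all polynomials of degree at most $t$.

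**Fact 1.** *Let $d\ge2$ and $t\ge1$. A $t$-design of size $K$ exists in each of the following cases:*

*(i) $K\ge C_dt^{d-1}$, where $C_d$ depends only on $d$ [3].*

*(ii) $K>p(p-1)$, where $p<(d+1)^t$ is the dimension of the space of mean-zero polynomials of degree at most $t$ on $\mathbb S^{d-1}$ [5, Theorem 10].*

**Fact 2** (Funk–Hecke formula). *If $Y$ is a spherical harmonic of degree $s$, then*

$$
\int e^{z\,\omega\cdot\omega'}Y(\omega')\,d\sigma(\omega')=M_s(z)Y(\omega),\qquad M_s(z):=\sum_{j\ge0}\frac{(z/2)^{s+2j}}{j!\,(d/2)_{s+j}},
$$

*where $(\cdot)_j$ is the rising factorial.*

**Notation.** We write $M=M_0$. The symbol $\mathbb E$ denotes the average over $k\in[K]$, and $\mathbb E_l$ the average over $l\in[K]$. All norms are Euclidean. The constants $C,\gamma>0$ depend only on $d$ and may change from line to line. The notation $o(1)$ refers to $c\to0$, uniformly in $K$.

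The first lemma is a quantitative form of the known link between error bounds and the Hessian [9].

**Lemma 1.** *(i) Let $x^*\in\mathcal X_F$ and $\nabla^2F(x^*)v=\nu v$, with $\|v\|=1$ and $\nu>0$. Then $\kappa^*\ge1/\nu$, and as $x\to x^*$,*

$$
\operatorname{dist}(x,\mathcal X_F)\ge|\langle v,x-x^*\rangle|-O(\|x-x^*\|^2). \tag{2}
$$

*(ii) If $\mathcal X_F$ is a compact smooth manifold and $\nabla^2F\succeq\nu I$ on its normal spaces, with $\nu>0$, then $\kappa^*\le1/\nu$.*

*Proof.* Let $x'\in\mathcal X_F$ be nearest to $x$, so that $\|x'-x^*\|\le2\|x-x^*\|$. Expanding $\nabla F(x')=0$ at $x^*$ gives $\langle v,x'-x^*\rangle=O(\|x'-x^*\|^2)$, which proves (2). Taking $x=x^*+\varepsilon v$ with $\varepsilon\to0$ gives $\kappa^*\ge1/\nu$. In (ii), $x-x'$ is normal, so $\|\nabla F(x)\|\ge\nu\|x-x'\|-O(\|x-x'\|^2)$. □

Next we normalize the problem. Let $\rho=(n\lambda_H/\lambda_W)^{1/4}$ and $\mathcal T(W,\Theta)=(\rho W,[\Theta,\dots,\Theta]/\rho)$. Let $f=F\circ\mathcal T$ up to an additive constant, with optimal set $\mathcal X_f$.

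**Lemma 2.** *For either loss, $\mathcal X_F=\mathcal T\mathcal X_f$. Moreover:*

*(i) If $K\nabla^2f$ has an eigenvalue in $(0,\nu]$ at $x\in\mathcal X_f$, then $\nabla^2F(\mathcal Tx)$ has one in $(0,\lambda_{\max}\nu/\lambda]$.*

*(ii) If $\mathcal X_f$ is a compact smooth manifold and $K\nabla^2f\succeq\nu I$ on its normal spaces, with $\nu>0$, then $\kappa^*\le\max\{1,\lambda/\nu\}/\lambda_{\min}$.*

*Proof.* For fixed $W$, all blocks $H_i$ minimize the same strongly convex function, so they coincide at an optimum. Since $F$ is invariant under permuting the blocks, its Hessian there preserves the range of $\mathcal T$ and the orthogonal complement of that range. On the complement the $W$-component vanishes, so $\nabla^2F\succeq\lambda_HI$. On the range,

$$
\|\mathcal T(U,V)\|^2=\frac\lambda K\left(\frac{\|U\|^2}{\lambda_W}+\frac{\|V\|^2}{\lambda_H}\right).
$$

By the Courant–Fischer theorem, the $j$-th eigenvalue on the range lies between $\lambda_{\min}/\lambda$ and $\lambda_{\max}/\lambda$ times the $j$-th eigenvalue of $K\nabla^2f$. This gives (i), and Lemma 1(ii) gives (ii). □

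## 2 Neural Collapse with Regularized CE Loss

In Sections 2 and 3, $\mathcal L$ is the CE loss, $d\ge2$, and $c\le c_0(d)\le 1/2$ is sufficiently small. With $\Lambda(\theta):=\log\mathbb E_le^{w_l\cdot\theta}$, the normalized objective is

$$
f(W,\Theta)=\mathbb E\Big[\Lambda(\theta_k)+\frac12\|w_k-\theta_k\|^2-\frac c2\big(\|w_k\|^2+\|\theta_k\|^2\big)\Big]. \tag{3}
$$

Define $u>0$ by $M'(u)/M(u)=c$, so that $u=dc+O(c^3)$. Put

$$
r:=\sqrt u,\qquad Z:=M(u),\qquad f_*:=\log Z-cu=-\frac{u^2}{2d}+O(u^4).
$$

Thus $f_*$ is the value of (3) when the points $w_k=\theta_k$ are replaced by the uniform measure on the sphere of radius $r$. Our first goal is to show that this measure is a stable optimum. We begin by bounding

$$
\mu_2:=\mathbb E\|w_k\|^2(1+\|w_k\|)^{14},\qquad\mu_4:=\mathbb E\|w_k\|^4(1+\|w_k\|)^8.
$$

**Lemma 3.** *Let $T=\log(1/u)$. Every critical point of $f$ with $f\le0$ satisfies*

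$$
\mathbb Ew_k=0,\qquad\|\theta_k\|\le2\|w_k\|\ \ \forall k,\qquad\mu_2\le CuT^{16},\qquad\mu_4\le CT^8\,\mathbb E\|w_k\|^4+Cu^2.
$$

*Proof.* With $\Gamma(w):=\mathbb E_le^{w\cdot\theta_l-\Lambda(\theta_l)}$, stationarity reads

$$
w_k=\nabla\Lambda(\theta_k)+\lambda\theta_k,\qquad\theta_k=\nabla\Gamma(w_k)+\lambda w_k. \tag{4}
$$

Since $\mathbb E\nabla\Gamma(w_k)=\mathbb E\theta_k$, we get $\mathbb Ew_k=0$. Hence $\Lambda\ge0$ by Jensen's inequality. Convexity and $\Lambda(0)=0$ then give

$$
0\le\Lambda(\theta_k)\le\theta_k\cdot\nabla\Lambda(\theta_k)\le w_k\cdot\theta_k-\tfrac12\|\theta_k\|^2, \tag{5}
$$

so $\|\theta_k\|\le2\|w_k\|$. Let $b^2=\mathbb E\|\theta_k\|^2$. By convexity of $\Gamma$, we have $w\cdot\nabla\Gamma(w)\ge w\cdot\nabla\Gamma(0)\ge-b\|w\|$. Thus (4) gives $\|w_k\|\le2(\|\theta_k\|+b)$.

*Tails.* Partition $\mathbb S^{d-1}$ into at most $C$ cells of diameter at most $1/24$. Assign each $k$ to the cell of $w_k/\|w_k\|$, arbitrarily if $w_k=0$. Let $\pi_k$ be the fraction of all indices $l$ that share the cell of $k$ and have $\|w_l\|\ge\|w_k\|$. For each $z>0$, at most a fraction $Cz$ of the indices have $\pi_k\le z$.

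Suppose $\|\theta_k\|>b/2$. Then $\|w_k\|\le6\|\theta_k\|$, and (5) gives $w_k\cdot\theta_k/\|w_k\|\ge\|\theta_k\|/12$. Every $l$ counted in $\pi_k$ therefore satisfies

$$
w_l\cdot\theta_k\ge w_k\cdot\theta_k-\tfrac1{24}\|w_k\|\|\theta_k\|\ge w_k\cdot\theta_k-\tfrac14\|\theta_k\|^2.
$$

Keeping only these terms in $\Lambda(\theta_k)$ and using (5), we get $\|\theta_k\|^2\le4\log(1/\pi_k)$. Hence $\|\theta_k\|^2\le b^2/4+4\log(1/\pi_k)$ for all $k$, and averaging gives $b\le C$.

It follows that $R_k:=\|w_k\|+\|\theta_k\|$ exceeds $z$ for at most a fraction $Ce^{-\gamma z^2}$ of the indices. In particular,

$$
\mathbb E\big[R_k^p\,\mathbf 1\{R_k>T\}\big]\le u^2\qquad(0\le p\le16). \tag{6}
$$

*Second moment.* Let $S=\mathbb E(\|w_k\|^2+\|\theta_k\|^2)$. We show $S\le CuT^2$, and may assume $S\ge8u^2$. From $f\le0$ we get $\mathbb E\Lambda(\theta_k)\le cS/2$ and $\mathbb E\,w_k\cdot\theta_k\ge S/4$.

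Let $J=\{k:R_k\le T\}$. The function $e^z-1-z$ is nonnegative, and it is at least $z^2/3$ on $[-1,1]$. Hence for $k\in J$,

$$
\Lambda(\theta_k)\ge T^2\Lambda(\theta_k/T^2)\ge\frac1{6T^2K}\sum_{l\in J}(w_l\cdot\theta_k)^2.
$$

The matrix $(w_l\cdot\theta_k/K)_{k,l\in J}$ has rank at most $d$ and, by (6), trace at least $S/8$. Its squared Frobenius norm is therefore at least $S^2/(64d)$. So $cS\ge\gamma S^2/T^2$, as required. The bounds on $\mu_2$ and $\mu_4$ follow by splitting at $R_k=T$ and using (6). □

We now set up the expansion of $f$ around the sphere. Put $y(x)=u\|x\|^2/(2d)$ and $y_0=u^2/(2d)$. Then $M(r\|x\|)=m(y(x))$, where

$$
m(y)=1+y+\frac{d}{2(d+2)}y^2+\frac{d^2}{6(d+2)(d+4)}y^3+\cdots.
$$

Let $\bar m$ be the cubic polynomial displayed here. With $\ell:=m'(y_0)/Z$, we have $Z=m(y_0)$ and $c\|x\|^2/2=\ell\,y(x)$.

The map $\phi(x)=(x^{\otimes j}/\sqrt{j!})_{j\ge0}$ satisfies $\langle\phi(x),\phi(x')\rangle=e^{x\cdot x'}$. Put $\bar\phi=\int\phi(r\omega)\,d\sigma$.

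Call $k$ *large* if $\|w_k\|>1$. For large $k$, let $\phi_k$ be the part of $\phi$ of degree at most $7$, and let $m_k=\bar m$. For the other $k$, let $\phi_k=\phi$ and $m_k=m$. Since $e^z$ dominates its Taylor polynomial of degree $7$ on $\mathbb R$,

$$
e^{w_l\cdot\theta_k}\ge\langle\phi_l(w_l),\phi_k(\theta_k)\rangle,\qquad\langle\bar\phi,\phi_k(x)\rangle=m_k(y(x)). \tag{7}
$$

Let $\psi_k$ be the part of $\phi_k$ of degree at least $2$, and define

$$
\begin{aligned}
a&:=\mathbb E\phi_k(w_k)-\bar\phi,\qquad\quad
\mathcal E:=\mathbb E\left[\frac{\psi_k(\theta_k)}{m_k(y(\theta_k))}-\frac{\psi_k(w_k)}Z\right],\\
V_k&:=\log\frac{m_k(y(\theta_k))}Z+\frac{m_k(y(w_k))}Z-1-\ell\big(y(w_k)+y(\theta_k)-2y_0\big)+\frac12\|w_k-\theta_k\|^2,\\
D_k&:=\|w_k-\theta_k\|^2+\big(y(w_k)+y_0\big)\big(y(w_k)-y_0\big)^2.
\end{aligned}
$$

The vector $a$ measures how far the moments of the $w_k$ are from those of the sphere. The number $D_k$ measures the defect of a single class, since

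$$
D_k\ge\gamma u^5\big(\|w_k-\theta_k\|^2+(\|w_k\|-r)^2\big). \tag{8}
$$

**Lemma 4.** *If $\|\theta_k\|\le2\|w_k\|$, then $V_k\ge\gamma D_k$.*

*Proof.* Write $y=y(w_k)$. If $k$ is large then $y\ge2y_0$, and otherwise $y\le u$. We first show that

$$
G_k(y):=\log\frac{m_k(y)}Z+\frac{m_k(y)}Z-1-2\ell(y-y_0)\ge\gamma(y+y_0)(y-y_0)^2. \tag{9}
$$

Let $G$ be this function formed with $m$, so that $G(y_0)=G'(y_0)=0$. For $d\ge3$, we have $G''(y)=\frac{d-2}{d+2}+O(y+y_0)$. For $d=2$, we have $\log m(y)=y-y^2/4+y^3/9+O(y^4)$. Hence $G''(y)=5y/6-y_0/2+O((y+y_0)^2)$, and Taylor's formula gives

$$
G(y)=(y-y_0)^2\left(\frac{5y+y_0}{36}+O\big((y+y_0)^2\big)\right).
$$

In both cases $G$ satisfies (9) for $y\le y_1$, where $y_1>0$ depends only on $d$. This covers the indices that are not large.

For large $k$ with $y\le y_1$, we have $G_k(y)=G(y)+O(y^4)$ and $(y+y_0)(y-y_0)^2\ge y^3/4$. So (9) holds after decreasing $y_1$.

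For $y\ge y_1$, use $\log\bar m(y)\ge2\log(1+y/2)\ge y-y^2/4$. This gives $\log\bar m(y)+\bar m(y)-1-2y\ge y^3/36$. Therefore $G_k(y)\ge y^3/36-Cy_0(1+y^3)$, and (9) follows for small $c$.

Now let $A(z)=\log m_k(z)-\ell z$, so that

$$
V_k=G_k(y)+\tfrac12\|w_k-\theta_k\|^2+A(y(\theta_k))-A(y).
$$

For both kinds of index, $|A'(y)|\le C|y-y_0|$ and $|A''|\le C$ on $[0,4y]$. The difference $\Delta=|y(\theta_k)-y|$ satisfies $\Delta\le3y$ and $\Delta\le Cr\sqrt y\,\|w_k-\theta_k\|$. Thus $|y-y_0|\Delta\le CrD_k$. Also $\Delta^2\le6|y-y_0|\Delta$ for large $k$, and $\Delta^2\le CuD_k$ otherwise. Hence $|A(y(\theta_k))-A(y)|\le CrD_k$, which is absorbed for small $c$. □

**Lemma 5.** *If $\|\theta_k\|\le2\|w_k\|$ for all $k$, then*

$$
\|\mathcal E\|\le C\sqrt{\mu_2\,\mathbb ED_k}+Cu\mu_2, \tag{10}
$$

$$
\|\mathcal E\|\le C\sqrt{(\mu_2+\mu_4/u)\,\mathbb ED_k}+Cu\,\big\|\mathbb E\,w_k^{\otimes2}(\|w_k\|^2-u)\big\|. \tag{11}
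$$

*Proof.* On the ball of radius $2\|w_k\|$, the map $x\mapsto\psi_k(x)/m_k(y(x))$ has Lipschitz constant at most $C\|w_k\|(1+\|w_k\|)^7$. By the Cauchy–Schwarz inequality, replacing $\theta_k$ by $w_k$ changes $\mathcal E$ by at most $C\sqrt{\mu_2\mathbb ED_k}$.

It remains to bound $\mathbb E\,g_k\psi_k(w_k)$, where $g_k=1/m_k(y)-1/Z$ and $y=y(w_k)$. Taylor's formula gives

$$
|g_k|\le C|y-y_0|,\qquad g_k=-\frac\ell Z(y-y_0)+O\big((y-y_0)^2\big).
$$

For large $k$, this uses the bounded derivatives of $1/\bar m$ on $[0,\infty)$, the agreement of $m$ and $\bar m$ to third order, and $y-y_0\ge y_0$. We also have

$$
|y-y_0|\le u(1+\|w_k\|)^2,\qquad\|w_k\|\,|y-y_0|\le C\sqrt{D_k/u}. \tag{12}
$$

The first inequality in (12) and $\|\psi_k(w_k)\|\le C\|w_k\|^2(1+\|w_k\|)^5$ prove (10).

For (11), the part of $\psi_k(w_k)$ of degree at least $3$ has norm at most $C\|w_k\|^3(1+\|w_k\|)^4$. By (12), it contributes at most $C\sqrt{\mu_4\mathbb ED_k/u}$. In degree $2$, the linear term of $g_k$ gives the last term of (11). The remainder is at most $C\,\mathbb E\|w_k\|^2(y-y_0)^2\le C\sqrt{u\mu_2\mathbb ED_k}$, by both parts of (12). □

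**Proposition 1.** *For every $K$, every critical point of $f$ with $f\le f_*+u^3$ satisfies*

$$
f-f_*\ge\gamma\big(\mathbb ED_k+\|a\|^2\big). \tag{13}
$$

*Proof.* Lemma 3 applies because $f_*+u^3\le0$. In particular, $a$ has no component of degree $0$ or $1$.

Put $z_k=m_k(y(\theta_k))\ge1$ and $\xi_k=\langle a,\psi_k(\theta_k)\rangle/z_k$. By (7), $e^{\Lambda(\theta_k)}\ge z_k(1+\xi_k)$. We use $\log(1+\xi)\ge\xi-\xi^2$ when $\xi_k\ge-1/2$, and $\Lambda\ge0$ otherwise. In both cases,

$$
\Lambda(\theta_k)\ge\log z_k+\xi_k-(1+4\log z_k)\xi_k^2\ge\log z_k+\xi_k-4\|a\|^2\|\psi_k(\theta_k)\|^2.
$$

Moreover, (7) and $\|\bar\phi\|^2=Z$ give

$$
\mathbb E\xi_k=\frac{\langle a,a+\bar\phi\rangle}Z+\langle a,\mathcal E\rangle=\frac{\|a\|^2}Z+\frac{\mathbb E\,m_k(y(w_k))}Z-1+\langle a,\mathcal E\rangle.
$$

Substituting into (3) and applying Lemma 4, we obtain

$$
f-f_*\ge\gamma\,\mathbb ED_k+(Z^{-1}-C\mu_2)\|a\|^2-\|a\|\|\mathcal E\|. \tag{14}
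$$

We use (14) twice. Since $\mu_2=o(1)$, inserting (10) gives $u^3\ge\|a\|^2/4-Cu^2T^{16}\|a\|$. Hence $\|a\|\le Cu^{3/2}$. No component of degree at most $4$ was truncated, so

$$
\mathbb E\|w_k\|^4\le u^2+C\|a\|,\qquad\big\|\mathbb E\,w_k^{\otimes2}(\|w_k\|^2-u)\big\|\le C\|a\|.
$$

Lemma 3 now gives $\mu_4/u=o(1)$. Then (11) gives $\|\mathcal E\|=o(1)(\sqrt{\mathbb ED_k}+\|a\|)$, and (14) yields (13). □

Proposition 1 forces every optimal solution to integrate polynomials almost as well as a design does. We use this to evaluate the Hessian along the gradient field of a spherical harmonic.

**Proposition 2.** *There is $C_1=C_1(d)$ with the following property. Suppose that a $t$-design of size $K$ exists and that an integer $s\ge1$ satisfies*

$$
\frac{Ku^t}{t!}\le\left(\frac u{C_1s}\right)^{4s+9}. \tag{15}
$$

*Then at every point of $\mathcal X_f$, the matrix $K\nabla^2f$ has an eigenvalue in $\big(0,\ u^{-1}(Cu/s)^s\big]$.*

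*Proof.* The constants $C$ below do not depend on $C_1$.

*Step 1: quadrature.* Place $w_k=\theta_k$ on the design scaled by $r$. Then $e^{\Lambda(\theta_k)}\le Z+2\sum_{j>t}u^j/j!$, so

$$
\min f\le f_*+u^t/t!. \tag{16}
$$

Now fix $(W,\Theta)\in\mathcal X_f$ and put $\delta=(u/(C_1s))^{2s+2}$. By (8), (13), (15) and (16), no index is large, the vectors $\omega_k=w_k/\|w_k\|$ are defined, and

$$
\|w_k-r\omega_k\|+\|\theta_k-r\omega_k\|\le C\delta\ \ \forall k,\qquad\|\mathbb E\phi(r\omega_k)-\bar\phi\|\le C\delta. \tag{17}
$$

Let $P$ be a monomial of degree $p\le2s+2$, and let $\|z\|\le u$. Expanding the exponential and using $(j+p)!\le2^{j+p}j!\,p!$, we get

$$
\left|\mathbb E\,e^{z\cdot\omega_k}P(\omega_k)-\int e^{z\cdot\omega}P\,d\sigma\right|\le C\delta\sum_{j\ge0}\frac{u^j}{j!}\,\frac{\sqrt{(j+p)!}}{u^{(j+p)/2}}\le\delta\left(\frac{Cs}u\right)^{s+1}. \tag{18}
$$

*Step 2: a test direction.* Let $Y(\omega)=\operatorname{Re}(\omega^{(1)}+i\omega^{(2)})^s$, where the superscripts denote coordinates. Its spherical gradient $v=\nabla Y-sY\omega$ is a polynomial field of degree $s+1$, with $\|v\|\le s$ on the sphere. Put

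$$
\tau=s(s+d-2),\qquad\alpha=M_s(u)/Z,\qquad\beta=\tau\alpha/u.
$$

The series in Fact 2 and Jensen's inequality give

$$
\left(\frac u{Cs}\right)^s\le\alpha\le\frac{(u/2)^s}{s!},\qquad uM_s'(u)\le CsM_s(u),\qquad\int\|v\|^2d\sigma=\tau\int Y^2d\sigma\ge d^{-s}. \tag{19}
$$

Let $h$ be the direction that moves both $w_k$ and $\theta_k$ by $v_k=v(\omega_k)$, and let $\mathcal H=K\nabla^2f(W,\Theta)$. Define

$$
p_{kl}=e^{w_l\cdot\theta_k-\Lambda(\theta_k)},\qquad z_{kl}=v_l\cdot\theta_k+w_l\cdot v_k,\qquad\bar z_k=\mathbb E_l\,p_{kl}z_{kl}.
$$

Differentiating the gradient gives

$$
\begin{aligned}
(\mathcal Hh)_{\theta_k}&=\mathbb E_l\,p_{kl}\big[(z_{kl}-\bar z_k)w_l+v_l\big]-cv_k,\\
(\mathcal Hh)_{w_l}&=\mathbb E_k\,p_{kl}\big[(z_{kl}-\bar z_k)\theta_k+v_k\big]-cv_l.
\end{aligned} \tag{20}
$$

*Step 3: evaluation on the sphere.* We first evaluate (20) with $w=\theta=r\omega$ and with integrals against $\sigma$ in place of averages. Integration by parts on the sphere and Fact 2 give

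$$
\Pi(x):=\int e^{r\omega\cdot x}\,v(\omega)\cdot x\,d\sigma(\omega)=\frac\tau rM_s(r\|x\|)\,Y(x/\|x\|).
$$

Since $v$ is tangent, it follows that $\bar z=(\tau\alpha/r)Y$.

The functions $\log M(r\|x\|)$ and $M(r\|x\|)/Z$ are radial and have gradient $cx$ at $\|x\|=r$. Their Hessians there act on tangent vectors as multiplication by $c$. Hence the terms containing $v_k$ cancel in the first line of (20), and the terms containing $v_l$ cancel in the second. The two lines become

$$
\nabla\!\left[\frac{\Pi}{M(r\|\cdot\|)}\right](r\omega_k)\qquad\text{and}\qquad\frac{1-\alpha}Z\,\nabla\Pi(r\omega_l). \tag{21}
$$

Their tangential parts are $\beta v_k$ and $(1-\alpha)\beta v_l$. By (19), their norms are at most $Cs\beta$.

*Step 4: comparison.* By (17), replacing $w_k$ and $\theta_k$ by $r\omega_k$ changes each vector in (20) by at most $Cs\delta$. We then replace averages by integrals, first in $e^{\Lambda}$, then in $\bar z_k$, and finally in (20). Each integrand is $e^{u\omega\cdot\omega'}$ times a polynomial of degree at most $s+2$ whose coefficients have absolute sum at most $C^s$. By (18), each vector in (20) differs from its counterpart in (21) by at most

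$$
\delta(Cs/u)^{s+1}=\big(Cu/(C_1^2s)\big)^{s+1}.
$$

The same bound holds for $\big|\mathbb E\|v_k\|^2-\int\|v\|^2d\sigma\big|$. By (19), this bound is at most $d^{-s}\min\{1,\beta\}/(8s)$ once $C_1$ is large. Therefore

$$
\langle h,\mathcal Hh\rangle\ge\tfrac14K\beta d^{-s}>0,\qquad\|\mathcal Hh\|^2\le K(Cs\beta)^2.
$$

Since $\mathcal H\succeq0$, its smallest positive eigenvalue is at most

$$
\frac{\|\mathcal Hh\|^2}{\langle h,\mathcal Hh\rangle}\le Cs^2d^s\beta\le u^{-1}(Cu/s)^s.\qquad\square
$$

**Theorem 1.** *For every $d\ge2$, there are $c_0,\gamma,K_0>0$ such that the following holds for Problem (1) with the CE loss. Suppose that $K\ge K_0$, $n\ge1$ and $0<c\le c_0$, and put*

$$
B:=(K/c)^{\gamma K^{1/(d-1)}}.
$$

*Then at every optimal solution, $\nabla^2F$ has an eigenvalue in $(0,\lambda_{\max}/B]$. In particular, $\kappa^*\ge B/\lambda_{\max}$.*

*Proof.* Let $t$ be the largest integer with $C_dt^{d-1}\le K$, and put $s=\lfloor t/10\rfloor$. Fact 1(i) supplies a $t$-design of size $K$. For large $K$ we have $4s+9\le t/2$ and, uniformly in $u\le1$,

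$$
\frac{Ku^t}{t!}\le Ct^{d-1}\left(\frac{eu}t\right)^t\le\left(\frac u{C_1t}\right)^{t/2}.
$$

Thus (15) holds. For large $K$ we also have $s-1\ge\gamma K^{1/(d-1)}$ and $Cu/s\le(c/K)^{1/(2d)}$. Proposition 2 therefore gives an eigenvalue of $K\nabla^2f$ in $(0,1/(2B)]$, after decreasing $\gamma$. Since $\lambda\ge1/2$, Lemmas 2(i) and 1(i) finish the proof. □

Gradient descent is correspondingly slow near the optimal set. Note that $\nabla^2F$ has an eigenvalue of at least $\lambda_{\max}$, so constant steps above $2/\lambda_{\max}$ are linearly unstable.

**Corollary 1.** *In the setting of Theorem 1, let $x^*\in\mathcal X_F$, let $p=d(K+N)$, and let $z$ be a uniformly random unit vector in $\mathbb R^p$. Run gradient descent from $x^0=x^*+\varepsilon z$ with any sequence of steps $\eta_j\in(0,2/\lambda_{\max}]$. With probability at least $1-p^{-1/2}$,*

$$
\liminf_{\varepsilon\downarrow0}\frac{\operatorname{dist}(x^j,\mathcal X_F)}\varepsilon\ge\frac1{2p}\qquad\text{for all }j\le B/4.
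$$

*Proof.* Let $(\nu,v)$ be the eigenpair from Theorem 1, with $\|v\|=1$. Then

$$
\langle v,x^j-x^*\rangle=\varepsilon\langle v,z\rangle\prod_{i<j}(1-\eta_i\nu)+O(\varepsilon^2),
$$

and the product is at least $1-2j/B\ge1/2$. The density of $\langle v,z\rangle$ is at most $\sqrt{p/(2\pi)}$, so $|\langle v,z\rangle|\ge1/p$ with the stated probability. Now apply (2). □

Polynomially many classes already suffice to force any prescribed power of $1/c$.

**Corollary 2.** *Fix integers $d\ge2$, $q\ge1$ and $K\ge(d+1)^{8q+28}$. For the CE loss, $\liminf_{c\downarrow0}c^q\lambda_{\max}\kappa^*>0$.*

*Proof.* Take $s=q+1$ and $t=4s+10$. Fact 1(ii) supplies a $t$-design, and (15) holds for small $u$. Apply Proposition 2, followed by Lemmas 2(i) and 1(i). □

## 3 CE Loss with Planar Features

For $d=2$ we can determine the optimal set and match the lower bound. We identify $\mathbb R^2$ with $\mathbb C$ and put

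$$
s=\lfloor K/2\rfloor,\qquad Q=s!\,(2/u)^s,\qquad\vartheta_k=2\pi k/K.
$$

The derivative of $z\mapsto\log\mathbb Ee^{z\cos\vartheta_k}$ increases strictly from $0$ to $1$ on $[0,\infty)$. Let $u_K$ be the point where it equals $c$. A *polygon* is a matrix $X\in\mathbb R^{2\times K}$ whose columns are, in any order, the vertices of a regular $K$-gon centered at $0$ with radius $\sqrt{u_K}$. By reflection symmetry, $(X,X)$ satisfies (4), so it is a critical point of $f$.

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_K$ be complex numbers of modulus one, and suppose that*

$$
\epsilon:=\max_{1\le j\le s}\Big|\sum_k\zeta_k^j\Big|\le\frac1{10K}.
$$

*Then the $\zeta_k$ can be matched, each within distance $5\epsilon$, to the $K$-th roots of some number of modulus one.*

*Proof.* By Newton's identities and induction, the elementary symmetric functions satisfy $|e_j|\le\epsilon$ for $1\le j\le s$. Since $|e_{K-j}|=|e_j|$, this holds for $1\le j<K$. Thus $\prod_k(z-\zeta_k)=z^K-z_0+P(z)$, where $|z_0|=1$, $\deg P<K$, and the coefficients of $P$ have modulus at most $\epsilon$.

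The case $\epsilon=0$ is immediate. Otherwise, the disks of radius $5\epsilon$ about the $K$-th roots of $z_0$ are disjoint. On their boundaries, $|z^K-z_0|\ge3K\epsilon$ and $|P(z)|\le2K\epsilon$. By Rouché's theorem, each disk contains exactly one $\zeta_k$. □

**Theorem 2.** *There are absolute constants $c_0,C,K_0>0$ such that, for the CE loss with $d=2$, $K\ge K_0$, $n\ge1$ and $0<c\le c_0$,*

$$
\mathcal X_F=\{\mathcal T(X,X):X\text{ is a polygon}\}
$$

*and*

$$
(K/c)^{-C}\frac Q{\lambda_{\max}}\le\kappa^*\le(K/c)^C\frac Q{\lambda_{\min}}.
$$

*Here $\log Q\sim\frac12K\log(K/c)$ as $K\to\infty$, so the order of the exponent in Theorem 1 is optimal for $d=2$.*

*Proof.* We write $\eta$ for any quantity bounded by $(Cu/K)^{K-C}$. Since $Q\le(K/u)^{K/2}$, the product $\eta Q$ is smaller than any fixed power of $u/K$ once $K$ is large.

The functions $\mathbb Ee^{z\cos\vartheta_k}$ and $M(z)$ have the same Taylor coefficients below degree $K$, and $(\log M)''\ge\gamma$ on $[0,1]$. Hence $|u_K-u|\le\eta$, and $c':=M'(u_K)/M(u_K)$ satisfies $|c'-c|\le\eta$.

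*Step 1: localization.* Let $\zeta_k=w_k/\|w_k\|$, and let $\epsilon$ be as in Lemma 6. Pairing $a$ with $(1,i)^{\otimes j}$ gives $|\mathbb Ew_k^j|\le\sqrt{2^jj!}\,\|a\|$ for $1\le j\le s$. If $|\|w_k\|-r|\le r/K$ for all $k$, then $|(w_k/r)^j-\zeta_k^j|\le Cj\,|\|w_k\|/r-1|$. In that case (8) gives

$$
\epsilon\le K\sqrt Q\,\|a\|+(K/u)^C\sqrt{\mathbb ED_k}. \tag{22}
$$

Let $\mathcal N$ be the set of pairs $(W,\Theta)$ satisfying

$$
\mathbb Ew_k=0,\qquad\epsilon\le\frac1{10K},\qquad\big|\|w_k\|-\sqrt{u_K}\big|+\|w_k-\theta_k\|\le\frac{\sqrt{u_K}}K\ \ \forall k.
$$

A regular $K$-gon is a $(K-1)$-design. By (16) and Proposition 1, every optimal solution has $\mathbb ED_k+\|a\|^2\le\eta$. Then (8) and (22) give $\mathcal X_f\subset\mathcal N$.

*Step 2: comparison with a polygon.* From now on, we form $u,r,Z,y,\bar\phi,V_k,D_k$ and $\mathcal E$ with $c'$ in place of $c$, and leave $f$ unchanged. Thus $u=u_K$, and $Q$ changes by a factor of at most $2$.

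Fix a polygon $X$. Redefine $a$, and define $g$, by

$$
a=\mathbb E\phi(w_k)-\mathbb E\phi(x_k),\qquad g(z)=\mathbb Ee^{x_k\cdot z}-m(y(z)).
$$

The components of $a$ below degree $K$ agree with those of $\mathbb E\phi(w_k)-\bar\phi$, so (22) remains valid. The Taylor series of $g$ starts in degree $K$. Hence $g$ and its first two derivatives are bounded by $\eta$ on $\|z\|\le2r$.

On the convex set where all columns have norm at most $2r$, define

$$
\Psi=\mathbb E\left[\log\big(e^{\Lambda(\theta_k)}-g(\theta_k)\big)+\frac12\|w_k-\theta_k\|^2-\frac{c'}2\big(\|w_k\|^2+\|\theta_k\|^2\big)-\frac{g(w_k)-g(x_k)}Z\right].
$$

The first two derivatives of $f-\Psi$ are bounded by $\eta$ on this set. We also have the identities

$$
e^{\Lambda(\theta)}-g(\theta)=m(y(\theta))+\langle a,\phi(\theta)\rangle,
$$

$$
\mathbb E\langle a,\phi(w_k)\rangle=\|a\|^2+\mathbb E\,m(y(w_k))-Z+\mathbb E[g(w_k)-g(x_k)].
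$$

With $\xi_k=\langle a,\phi(\theta_k)\rangle/m(y(\theta_k))=O(u)$, they give

$$
\Psi-\Psi(X,X)=\mathbb EV_k+\frac{\|a\|^2}Z+\mathbb E\left\langle a,\frac{\phi(\theta_k)}{m(y(\theta_k))}-\frac{\phi(w_k)}Z\right\rangle+\mathbb E[\log(1+\xi_k)-\xi_k]. \tag{23}
$$

On $\mathcal N$, the vector $a$ has no component of degree $0$ or $1$. So the third term is $\langle a,\mathcal E\rangle$, and the last is at least $-C\mu_2\|a\|^2$. Also $\mu_2\le Cu$, $\mu_4\le Cu^2$ and $\|\mathbb Ew_k^{\otimes2}(\|w_k\|^2-u)\|\le C\|a\|$. Lemma 4 and (11) therefore give

$$
\Psi-\Psi(X,X)\ge\gamma(\mathbb ED_k+\|a\|^2)\quad\text{on }\mathcal N.
$$

The set $\mathcal N$ contains a neighborhood of $(X,X)$ in the subspace $\mathbb Ew_k=0$. Hence $(X,X)$ is critical on this subspace for $\Psi$, as well as for $f$. Taylor's formula for $f-\Psi$ then yields

$$
f-f(X,X)\ge\gamma(\mathbb ED_k+\|a\|^2)-\eta\Delta^2\quad\text{on }\mathcal N,\qquad\Delta:=\|(W,\Theta)-(X,X)\|. \tag{24}
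$$

*Step 3: the optimal set and the upper bound.* Given a point of $\mathcal N$, choose $X$ by Lemma 6. By (8) and (22), $\Delta^2\le(K/u)^CQ\,(\mathbb ED_k+\|a\|^2)$. Since $\eta Q$ is negligible, (24) becomes

$$
f(W,\Theta)-f(X,X)\ge(K/u)^{-C}Q^{-1}\Delta^2. \tag{25}
$$

All polygons have the same objective value, and $\mathcal X_f\subset\mathcal N$. So $\mathcal X_f$ consists exactly of the pairs $(X,X)$. It is a finite union of disjoint circles, whose tangent direction is rotation.

If $\mathbb Ew_k=0$, adding a vector $z$ to every $w_k$ increases $f$ by exactly $\lambda\|z\|^2/2$. Hence the quadratic growth (25) extends to a full neighborhood of $\mathcal X_f$. It follows that $K\nabla^2f\succeq(K/u)^{-C}Q^{-1}I$ on the normal spaces. Lemma 2(ii) gives the upper bound on $\kappa^*$.

*Step 4: the lower bound.* Take $x_k=re^{i\vartheta_k}$, and consider the curve $w_k=\theta_k=x_k\exp(i\varepsilon\cos s\vartheta_k)$. Its velocity $h$ at $\varepsilon=0$ is orthogonal to rotation, and $\|h\|^2\ge uK$. Along the curve, (23) and Fact 2 give

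$$
\Psi-\Psi(X,X)\le\|a\|^2=\sum_{j\in\mathbb Z}M_{|j|}(u)\,\big|\mathbb E\zeta_k^j-\mathbb Ee^{ij\vartheta_k}\big|^2.
$$

At $\varepsilon=0$, the derivative of $\mathbb E\zeta_k^j$ has modulus at most $|j|$, and it vanishes unless $j\equiv\pm s\pmod K$. Therefore

$$
\langle h,\nabla^2f(X,X)h\rangle\le4\sum_{j\ge s}j^2M_j(u)+\eta\le CK^2/Q.
$$

By Step 3, $h$ is orthogonal to the kernel of the Hessian. Thus $K\nabla^2f$ has an eigenvalue in $(0,CK^2/(uQ)]$. Lemmas 2(i) and 1(i) give the lower bound on $\kappa^*$. The asymptotics of $\log Q$ follow from Stirling's formula. □

## 4 MSE Loss

A small feature dimension does not by itself cause the behavior above.

**Proposition 3.** *For the MSE loss with $1\le d\le K$ and $0<c<1$, we have $\kappa^*\le1/(c\lambda_{\min})$.*

*Proof.* Up to a constant,

$$
Kf(W,\Theta)=\frac12\|W^T\Theta\|^2-c\operatorname{tr}(W^T\Theta)+\frac\lambda2\|W-\Theta\|^2.
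$$

Since $W^T\Theta$ has rank at most $d$, we have $\|W^T\Theta\|^2\ge(\operatorname{tr}W^T\Theta)^2/d$. Hence $\mathcal X_f=\{(W,W):WW^T=cI_d\}$, which is a compact manifold.

By orthogonal invariance, it suffices to compute the Hessian at $W=\Theta=\sqrt c\,[I_d\ \ 0]$. In the direction $([U_1\ U_2],[V_1\ V_2])$, the quadratic form of $K\nabla^2f$ is

$$
c\|U_1^T+V_1\|^2+\lambda\|U_1-V_1\|^2+\|U_2-V_2\|^2.
$$

Its kernel consists of the directions with $U=V$ and $U_1$ skew-symmetric, which form the tangent space. Its positive eigenvalues lie in $\{2c,2\lambda,2\}$. Apply Lemma 2(ii) with $\nu=2\min\{c,\lambda\}$. □
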